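\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}
\title{Optimality of Stationary Policies on Finite sc\mbox{-}LTL Product MDPs via a Balance Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider maximizing the probability of one co-safe linear temporal logic (sc-LTL) specification on a finite Markov decision process, subject to a lower bound on the probability of another. Xuan and Wang showed that, when this problem is feasible, it is solved by a policy that is stationary on the product of the process with the two specification automata. We give a short, self-contained proof of their theorem. The state distributions of all policies lie in one compact set, described by a balance equation. Pairing that equation with a vector of reachability probabilities shows that each point of the set is dominated, on the target sets, by a stationary policy. The proof needs no preprocessing, end components, matrix inversion, or duality. The sufficiency of switching policies and an exact linear program follow from it.
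\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{utonomous} systems are often asked to complete one task as reliably as possible while meeting a second requirement with a prescribed probability. When the system is a finite Markov decision process (MDP) and both requirements are written in co-safe linear temporal logic (sc-LTL), an optimal policy may need both memory and randomization. Xuan and Wang~\cite{xuan} showed that the automata of the two specifications supply all the necessary memory: a feasible problem has an optimal policy that is stationary on the product of the MDP with these automata.

The difficulty is that the problem is undiscounted. Stationary policies are usually obtained by normalizing an occupancy measure, that is, the expected number of uses of each state-action pair. Here this number can be infinite. The proof in~\cite{xuan} therefore first replaces the behavior that follows the first visit to a target. It then modifies the earlier behavior to make its occupancy measure finite. Finally, it uses a recurrence argument and a matrix inversion to show that the normalized policy reproduces this measure.

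We show that these steps can be avoided by following the distribution of the current state, which is always bounded. The proof consists of two observations. (1) At every finite time, this distribution satisfies a balance equation with a finite flow. The set of such distributions is compact, so their limit points satisfy the equation too. (2) The stationary policy obtained by normalizing the flow reaches a target with the same probability from the initial distribution as from the distribution produced by the flow. Besides elementary probability and compactness, we use only that a finitely generated cone is closed, which is proved in the Appendix.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the model and the problem, and Section~\ref{sec:product} states the theorem. Its proof occupies Sections~\ref{sec:step1}--\ref{sec:main}. We then deduce the switching theorem of~\cite{xuan} in Section~\ref{sec:switch} and a linear program (LP) in Section~\ref{sec:LP}. Section~\ref{sec:case} traces the argument on a small example.

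\subsection*{Related work}
The two theorems below are those of~\cite{xuan}, and our contribution is the proof. Its ingredients are classical, although we are not aware of an earlier proof that combines them in this way.

The closest earlier result is due to Etessami, Kwiatkowska, Vardi, and Yannakakis~\cite[Thm.~3.2]{etessami}. They prove that stationary policies suffice for several reachability objectives when every target state is a sink. Their proof removes the states that cannot reach a target, inverts a transient matrix to relate stationary policies to an LP, and treats arbitrary policies by a separate convexity argument. Forejt et al.~\cite{forejt} extend the LP approach to total rewards, and flow inequalities like ours serve as certificates in~\cite{funke,chau}. A recent treatment~\cite{verscht} works with the convex hull of the values of deterministic stationary policies and with single-objective problems. In comparison, our proof leaves the MDP unchanged, allows decisions inside the targets, and assumes no result on single-objective optimality.

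A second line of work is constrained MDP theory, from which we take the normalization of a flow~\cite{derman,altman}. Dufour and Genadot~\cite{dufour} handle infinite occupancy measures on Borel spaces, under assumptions that include a Slater condition. Our balance equation is one of the two families of constraints in the average-reward LP of Hordijk and Kallenberg~\cite{hordijk}. That LP is applied to reachability in~\cite{avila,omidi}. In particular, \cite{omidi} uses the compactness of its projected feasible set, together with the known characterization of long-run frequencies, and constructs non-stationary policies. We keep the compactness argument but need neither the other family of constraints nor that characterization.

Finally, for a single Markov chain, the balance equation is Pitman's identity for the occupation measure up to a stopping time~\cite{pitman}, which underlies the exit frequencies of Lov\'asz and Winkler~\cite{lovasz}. Pairing it with a harmonic function, as we do in Lemma~\ref{lem:back}, is an algebraic form of optional stopping.

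\section{Preliminaries}\label{sec:prelim}
This section recalls the model of~\cite{xuan}, largely in the same notation.

\subsection{Labeled Markov Decision Processes}
\begin{definition}
A finite MDP $(S,A,T,\beta)$ consists of a finite state set $S$, a finite nonempty action set $A(s)$ for each $s\in S$, a distribution $T(s,a,\cdot)\in\Delta(S)$ for each $a\in A(s)$, and an initial distribution $\beta\in\Delta(S)$. Here $\Delta(S)\subset\mathbb R^S$ is the probability simplex. A labeled MDP (LMDP) also has a finite set $\Lambda$ of propositions and a labeling $L:S\to2^\Lambda$.
\end{definition}

A policy $\pi$ assigns a distribution on $A(s_t)$ to every history $(s_0,a_0,\ldots,s_t)$. It is \emph{stationary} if this distribution depends only on $s_t$, in which case we write it as $\pi(s_t,\cdot)$. Drawing $s_0$ from $\beta$, $a_t$ from the policy, and $s_{t+1}$ from $T(s_t,a_t,\cdot)$ defines the law $P_\pi$ of the process. Its path is $\sigma=s_0s_1\cdots$.

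For $Z\subseteq S$, let $P_\pi(\lozenge Z)$ be the probability that the path visits $Z$. We write $P_\pi(s\models\lozenge Z)$ for this probability when the process is started at $s$. For $\nu\in\mathbb R^S$, let $\nu(Z)=\sum_{s\in Z}\nu(s)$, and let $e_s$ denote the unit vector at $s$.

\begin{definition}
A set $Z\subseteq S$ is \emph{invariant} if $T(s,a,\cdot)$ is supported on $Z$ for all $s\in Z$ and $a\in A(s)$.
\end{definition}

A path that enters an invariant set $Z$ stays in it. The events $\{s_n\in Z\}$ therefore increase with $n$, and every policy satisfies
\begin{equation}\label{eq:limit}
P_\pi(\lozenge Z)=\lim_{n\to\infty}P_\pi(s_n\in Z).
\end{equation}

\subsection{Co-safe Specifications and Their Automata}
An LTL specification $\varphi$ is co-safe if every word satisfying it has a finite prefix all of whose extensions satisfy it. Such a specification is represented by a deterministic finite automaton (DFA) $(Q_\varphi,2^\Lambda,\delta_\varphi,q_{\mathrm{init},\varphi},F_\varphi)$ in the following sense: $\sigma\models\varphi$ if and only if the run on $L(s_0)L(s_1)\cdots$ enters $F_\varphi$~\cite{kupferman}. As in~\cite{xuan}, the accepting states are absorbing. A partial transition function is completed by adding a rejecting sink.

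\section{Problem Formulation}\label{sec:problem}
Given a finite LMDP, sc-LTL specifications $\phi$ and $\psi$, and a threshold $\tau\in[0,1]$, the planning problem is
\begin{equation}\label{eq:ltl}
\max_\pi\ P_\pi(\sigma\models\phi)\quad\text{s.t.}\quad P_\pi(\sigma\models\psi)\ge\tau .
\end{equation}
The maximum ranges over all policies, including randomized and history-dependent ones. The problem is \emph{feasible} if some policy meets the constraint. We do not assume strict feasibility, and attainment of the maximum is part of what we prove.

\section{Reduction to Reachability of Invariant Sets}\label{sec:product}
This section recalls the product construction of~\cite{xuan} and states the main theorem.

\subsection{The Double Product MDP}
\begin{definition}
The double product MDP has state set $S\times Q_\phi\times Q_\psi$ and starts at $\langle s,q_{\mathrm{init},\phi},q_{\mathrm{init},\psi}\rangle$ with probability $\beta(s)$. From $\langle s,q_\phi,q_\psi\rangle$, an action $a\in A(s)$ leads to
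\[
\langle s',\delta_\phi(q_\phi,L(s)),\delta_\psi(q_\psi,L(s))\rangle
\]
with probability $T(s,a,s')$. The targets $Z_\phi$ and $Z_\psi$ are the sets of states with $q_\phi\in F_\phi$ and with $q_\psi\in F_\psi$, respectively.
\end{definition}

The DFA states are determined by the LMDP history. Hence a policy on either model can be executed on the other, with the same law for the LMDP path. That path satisfies $\phi$ exactly when the product path visits $Z_\phi$, and likewise for $\psi$. Thus~\eqref{eq:ltl} is equivalent to the following problem on the product:
\begin{equation}\label{eq:crp}
\max_\pi\ P_\pi(\lozenge Z_\phi)\quad\text{s.t.}\quad P_\pi(\lozenge Z_\psi)\ge\tau .
\end{equation}

\subsection{Sufficiency of Stationary Policies}
Both targets are invariant, because accepting DFA states are absorbing. We need no other property of the product.

\begin{theorem}[{cf.\ \cite[Thm.~1]{xuan}}]\label{thm:main}
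Consider a finite MDP with invariant, possibly overlapping, sets $Z_\phi$ and $Z_\psi$, such as the double product MDP.
\begin{enumerate}
\item For every policy $\pi$ there is a stationary policy $\bar\pi$ such that $P_{\bar\pi}(\lozenge Z)\ge P_\pi(\lozenge Z)$ for all invariant sets $Z$.
\item If~\eqref{eq:crp} is feasible, then its maximum over all policies is attained by a stationary policy.
\end{enumerate}
(See Section~\ref{sec:main} for the proof.)
\end{theorem}

An optimal stationary policy on the product is executed on the LMDP by running the two DFAs alongside the system. By the equivalence above, it then solves~\eqref{eq:ltl}.

\section{Optimality via State Distributions}\label{sec:proof}
In this section, $(S,A,T,\beta)$ denotes the MDP of Theorem~\ref{thm:main}. We pass from an arbitrary policy to a distribution on $S$, and from that distribution to a stationary policy.

\subsection{From Arbitrary Policies to a Compact Set}\label{sec:step1}
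Applying action $a$ to a unit of probability mass at $s$ changes the state distribution by
\[
d_{s,a}:=T(s,a,\cdot)-e_s .
\]

\begin{definition}
A \emph{flow} is any family of real numbers $\mu(s,a)\ge0$, indexed by $s\in S$ and $a\in A(s)$. It determines a vector $\nu_\mu$ through the \emph{balance equation}
\begin{equation}\label{eq:balance}
\nu_\mu=\beta+\sum_{s,a}\mu(s,a)\,d_{s,a}.
\end{equation}
We set $K:=\{\nu_\mu\mid\mu\text{ is a flow}\}\cap\Delta(S)$.
\end{definition}

The vectors $\nu_\mu$ form a translate of a finitely generated cone, which is closed (see the Appendix). Hence $K$ is compact.

\begin{lemma}\label{lem:forth}
For every policy $\pi$ there is $\nu\in K$ such that $\nu(Z)=P_\pi(\lozenge Z)$ for all invariant sets $Z$.
\end{lemma}
\begin{proof}
Let $p_t$ be the distribution of $s_t$ under $\pi$. Conditioning on $(s_t,a_t)$ gives
\[
p_{t+1}-p_t=\sum_{s,a}P_\pi(s_t=s,\,a_t=a)\,d_{s,a}.
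\]
Since $p_0=\beta$, summing over $t<n$ shows that $p_n\in K$ for every $n$. By compactness, a subsequence converges to some $\nu\in K$. The claim follows from~\eqref{eq:limit}.
\end{proof}

\subsection{From the Compact Set to Stationary Policies}\label{sec:step2}
For a flow $\mu$, put $\mu(s)=\sum_a\mu(s,a)$. Define a stationary policy by $\pi_\mu(s,a)=\mu(s,a)/\mu(s)$, with an arbitrary action distribution where $\mu(s)=0$. In both cases, $\mu(s)\pi_\mu(s,a)=\mu(s,a)$.

\begin{lemma}\label{lem:back}
If $\mu$ is a flow with $\nu_\mu\in K$, then $P_{\pi_\mu}(\lozenge Z)\ge\nu_\mu(Z)$ for all invariant sets $Z$.
\end{lemma}
\begin{proof}
Let $V(s)=P_{\pi_\mu}(s\models\lozenge Z)$. At every state $s$,
\begin{equation}\label{eq:harmonic}
V(s)=\sum_a\pi_\mu(s,a)\sum_{s'}T(s,a,s')V(s').
\end{equation}
For $s\notin Z$, this follows by conditioning on the first step. For $s\in Z$, both sides equal $1$ because $Z$ is invariant. Multiplying~\eqref{eq:harmonic} by $\mu(s)$ gives $\sum_a\mu(s,a)\,d_{s,a}\cdot V=0$. The inner product of~\eqref{eq:balance} with $V$ therefore yields
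\[
P_{\pi_\mu}(\lozenge Z)=\beta\cdot V=\nu_\mu\cdot V\ge\nu_\mu(Z).
\]
The inequality holds because $\nu_\mu\ge0$, $V\ge0$, and $V=1$ on $Z$.
\end{proof}

\subsection{Existence of an Optimal Stationary Policy}\label{sec:main}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For the first claim, write the point given by Lemma~\ref{lem:forth} as $\nu_\mu$, take $\bar\pi=\pi_\mu$, and apply Lemma~\ref{lem:back}.

For the second, let $K_\tau=\{\nu\in K\mid\nu(Z_\psi)\ge\tau\}$. By Lemma~\ref{lem:forth}, each feasible policy $\pi$ gives a point $\nu\in K_\tau$ with $\nu(Z_\phi)=P_\pi(\lozenge Z_\phi)$. The compact set $K_\tau$ is thus nonempty, and some $\nu_\mu\in K_\tau$ maximizes the mass of $Z_\phi$. By Lemma~\ref{lem:back}, $\pi_\mu$ is feasible and
\[
P_{\pi_\mu}(\lozenge Z_\phi)\ge\nu_\mu(Z_\phi)\ge P_\pi(\lozenge Z_\phi)
\]
for every feasible $\pi$.
\end{IEEEproof}

\begin{remark}
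Neither $K$ nor $\pi_\mu$ depends on the targets, so the same proof covers any finite number of lower-bound constraints on invariant sets. The direction of the bounds matters. With an upper bound on a reachability probability, stationary policies can be strictly suboptimal~\cite[Thm.~1]{omidi}.
\end{remark}

\subsection{Switching Policies as a Consequence}\label{sec:switch}
In~\cite{xuan}, the main theorem is derived from a result on switching policies. We now obtain that result from Theorem~\ref{thm:main}. In this subsection, the targets need not be invariant.

Let $P_{\max}(s\models\lozenge Z)=\sup_\pi P_\pi(s\models\lozenge Z)$. For every $Z\subseteq S$, one stationary policy attains this value at all states. This is classical~\cite{baier}, and it also follows from Theorem~\ref{thm:main}. Indeed, turn the states of $Z$ into sinks, which does not affect the probability of visiting $Z$. Then apply the theorem with both targets equal to $Z$, with $\tau=0$, and with $\beta$ uniform. The resulting policy is optimal from each state. Otherwise, using a better policy on the paths that start at that state would increase the objective.

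Fix any such policies $\pi_\phi$ for $Z_\phi$ and $\pi_\psi$ for $Z_\psi$. A \emph{switching policy} follows a stationary policy $\pi_{\mathrm{mix}}$ while neither target has been visited. It follows $\pi_\psi$ while only $Z_\phi$ has been visited, and $\pi_\phi$ while only $Z_\psi$ has been visited. Its behavior after both visits is irrelevant.

\begin{theorem}[{cf.\ \cite[Thm.~2]{xuan}}]\label{thm:switch}
Consider a finite MDP with arbitrary targets $Z_\phi,Z_\psi\subseteq S$. For every policy $\pi$, some switching policy visits each target with at least the probability that $\pi$ does.
\end{theorem}
\begin{proof}
Extend the state by two bits that record which targets have been visited, counting the current state. Each bit defines an invariant set. Theorem~\ref{thm:main} gives a stationary policy $\bar\pi$ on the extended MDP that is at least as good as $\pi$ for both targets. Let $\pi_{\mathrm{mix}}(s,\cdot)=\bar\pi(\langle s,0,0\rangle,\cdot)$.

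The resulting switching policy agrees with $\bar\pi$ until the first visit to $Z_\phi\cup Z_\psi$. Under both policies, this visit therefore occurs at a given state $j$ with the same probability $\rho(j)$. For either target $Z$, the switching policy visits $Z$ with probability
\[
\sum_{j\in Z_\phi\cup Z_\psi}\rho(j)\,P_{\max}(j\models\lozenge Z).
\]
This sum is at least $P_{\bar\pi}(\lozenge Z)$, since no continuation from $j$ exceeds $P_{\max}(j\models\lozenge Z)$.
\end{proof}

\section{A Linear Program without Preprocessing}\label{sec:LP}
We return to invariant targets. The entries of each $d_{s,a}$ sum to zero, so a flow $\mu$ has $\nu_\mu\in K$ exactly when $\nu_\mu\ge0$. The maximization over $K_\tau$ in Section~\ref{sec:main} is therefore the LP
\begin{equation}\label{eq:lp}
\max_{\mu\ge0}\ \nu_\mu(Z_\phi)\quad\text{s.t.}\quad\nu_\mu\ge0,\quad\nu_\mu(Z_\psi)\ge\tau .
\end{equation}
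By Lemmas~\ref{lem:forth} and~\ref{lem:back}, this LP is feasible if and only if~\eqref{eq:crp} is. In that case their optimal values agree, and every optimal flow $\mu$ gives an optimal policy $\pi_\mu$. The LP has one variable for each state-action pair. It can be larger than the LP of~\cite{xuan}, but it requires no partition of the states and no prior computation of $\pi_\phi$ and $\pi_\psi$.

\section{Case Study}\label{sec:case}
We trace the proof on a three-state MDP in which occupancy measures can be infinite. A similar example is used for another purpose in~\cite{omidi}. The states are $x,z_\phi,z_\psi$, and the process starts at $x$. The last two states are sinks and form the two targets. At $x$, action $u$ leads to $z_\phi$, action $v$ leads to $z_\psi$, and action $w$ stays at $x$. Self-loops contribute nothing to~\eqref{eq:balance}, so
\[
\nu_\mu=\bigl(1-\mu(x,u)-\mu(x,v),\ \mu(x,u),\ \mu(x,v)\bigr).
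\]
The LP~\eqref{eq:lp} has value $1-\tau$, attained by $\mu(x,u)=1-\tau$ and $\mu(x,v)=\tau$.

Now let $\pi$ choose $u,v,w$ with probabilities $\frac14,\frac14,\frac12$ at time $0$, and choose $w$ at $x$ ever after. Over $n\ge1$ steps, the expected numbers of uses of these actions are $\frac14,\frac14,\frac n2$. These flows diverge, and their normalizations converge to the policy that always chooses $w$ and reaches neither target. Thus neither flows nor policies have a useful limit.

The state distribution, however, equals $(\frac12,\frac14,\frac14)$ for every $n\ge1$. It is $\nu_\mu$ for the flow with $\mu(x,u)=\mu(x,v)=\frac14$ and all other entries zero, and $\pi_\mu$ reaches each target with probability $\frac12$. The inequality in Lemma~\ref{lem:back} is strict here. No stationary policy could match $\pi$ exactly, because its two reachability probabilities sum to $0$ or $1$.

\section{Conclusion}
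We have reproved that a feasible constrained sc-LTL problem on a finite MDP has an optimal policy that is stationary on the double product. Invariance of the targets is used twice. It makes reachability probabilities visible in the limit of the state distribution, and it makes the first-step equation hold at every state. One balance equation connects these two facts, so the occupancy measure of a policy never has to be made finite or reproduced.

\section*{Appendix}
For completeness, we include the standard proof (see, e.g.,~\cite{matousek}) that the cone $C=\{\sum_i\mu_id_i\mid\mu\ge0\}$ generated by finitely many vectors $d_i\in\mathbb R^S$ is closed.

Represent a point of $C$ with as few positive coefficients as possible. The vectors used are linearly independent. Otherwise they satisfy a relation $\sum_ic_id_i=0$ with some $c_i>0$. Replacing $\mu$ by $\mu-\varepsilon c$, where $\varepsilon=\min_{c_i>0}\mu_i/c_i$, would then give a nonnegative representation with fewer positive coefficients. Hence $C$ is the union of the finitely many cones generated by linearly independent subfamilies. Each of these is the image of a closed orthant under an injective linear map, and is therefore closed. \hfill$\blacksquare$

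\end{document}
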